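# LEARNING PIECEWISE-POLYNOMIAL COVARIANCE MATRICES WITH UNKNOWN REGIMES AT ANY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Piecewise-smooth covariance matrices are often badly conditioned, so a small Frobenius error says little about their inverses or about predictive likelihood. We study their estimation in relative Frobenius loss, whose square is locally equivalent to Kullback–Leibler divergence. The $p$ ordered variables fall into $k$ unknown consecutive regimes. The covariance is a polynomial of fixed degree on each pair of regimes, with a kink and a nugget allowed on the diagonal. From $n\gtrsim k^2\log p$ Gaussian observations, our estimator returns a positive definite matrix with at most $k$ regimes and squared loss $O(k^2\log p/n)$ with high probability. The bound does not depend on the condition number $\kappa$, the grid, the regime lengths or the sizes of the changes. The number of arithmetic operations is polynomial in $n$, $p$ and $\log\kappa$, uniformly in $k$. An oracle inequality covers unknown $k$ and approximation error below a fixed constant. The main tool is a gluing theorem, which makes dynamic programming valid under arbitrarily strong dependence between regimes. For $k\ge3$ and these sample sizes, the minimax rate is $(k^2+k\log(ep/k))/n$. For $k\le p^{1/2-\gamma}$ with fixed $\gamma>0$, a low-degree bound gives evidence that polynomial-time methods cannot remove our extra logarithm.

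## 1 INTRODUCTION

Covariance estimates are commonly used through their inverses, in prediction, discriminant analysis and likelihood evaluation. These tasks require accuracy relative to the true variance in every direction. For Gaussian data the sample covariance has expected squared relative error $p(p+1)/n$, so structure is needed to reach small error with fewer than about $p^2$ observations.

Anonymous (2027) proposed such a structure for ordered variables: dependence varies linearly within regimes and changes slope at a few unknown boundaries. That paper fits the sample covariance in Frobenius norm under a penalty on masked second differences, and evaluates the fit partly by held-out likelihood. Its theory controls Frobenius error, with constants that depend on the scale of the data and on a support-dependent "Green scale". It leaves open whether piecewise smoothness lets one efficiently learn the *distribution* from few samples.

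There are two obstacles. First, the matrices of interest are ill conditioned. Brownian motion on a uniform grid has no slope change off the diagonal, yet its condition number is of order $p^2$. A Frobenius fit can have unbounded relative risk even when it is given the correct subspace (Section 3.3). The fit should be weighted by the unknown covariance, which the sample covariance cannot replace when $n<p$.

Second, the boundaries are coupled. Moving one boundary changes a whole row and column of blocks, and the weighting couples all blocks. The likelihood is therefore not a sum over regimes, and exhaustive search visits $\binom{p-1}{k-1}$ partitions.

We overcome both obstacles using one consequence of the model: a second difference taken inside a linear regime is uncorrelated with every variable outside that regime. Our contributions are as follows.

- **A gluing theorem.** Near the model, the squared relative distance to a given regime structure is equivalent to a sum of costs, one per regime. The constants are absolute (Theorem 3.1).
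- **An efficient estimator without eigenvalue assumptions.** For Gaussian data, or linear images of independent sub-Gaussian variables, it has squared relative error $O(k^2\log p/n)$ at fixed degree once $n\gtrsim k^2\log p$. It adapts to $k$ and tolerates small misspecification (Theorem 5.3). Conditioning enters only the running time, through $\log\kappa$.
- **Optimality.** In the same sample-size range, for $k\ge3$, the rate is minimax for bounded $k$ and within a factor $\log p$ of minimax in general (Theorem 5.5). For $k\le p^{1/2-\gamma}$, a better rate would solve sparse principal component detection where low-degree tests fail (Proposition 5.6).

The creases we treat lie along regime boundaries or on the main diagonal. Other oblique creases are not covered by a small $k$.

## 2 RELATED WORK

**Smooth covariance estimation.** Work on covariance surfaces mainly controls integrated or uniform error (Yao et al., 2005; Yan & Yao, 2026). Berger & Holzmann (2024) allow a diagonal kink, as does the mask of Anonymous (2027). Converting such bounds to relative error costs powers of the smallest eigenvalue.

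**Linear covariance models.** With known boundaries, our model is linear in the sense of Anderson (1973), whose scoring iteration refits in the metric of the current estimate. Zwiernik et al. (2017) show that the likelihood behaves like a concave function when $n$ exceeds a constant multiple of $p$. Test-based estimators (Birgé, 2006) handle unions of models but are not efficient algorithms. Kelner et al. (2020) obtain condition-free algorithms for certain sparse precision matrices.

**Segmentation and sparse regression.** Dynamic programming (Bellman, 1961) segments a matrix when only its diagonal blocks carry signal (Lévy-Leduc et al., 2014). For full block structure, Brault et al. (2017) use the Lasso. In unweighted norms, treating rows and columns separately gives constant-factor approximations (Anagnostopoulos et al., 2008). Theorem 3.1 is a counterpart in a metric that couples all blocks. Some special structure is needed, since general sparse regression faces conditional hardness under poor conditioning (Zhang et al., 2014; Lin et al., 2026).

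**Borrowed techniques.** Alternating search and pruning follows Hegde et al. (2015). The greedy analysis follows Barron et al. (2008), with weights as in Huang et al. (2011). Geometrically decreasing ridges and recursive preconditioning appear in Kapralov et al. (2014) and Kamath et al. (2019). Lemma B.1 is related to unbalanced Haar bases (Girardi & Sweldens, 1997) and operator-adapted wavelets (Owhadi, 2017). Adaptation uses the method of Lepski (1991).

## 3 PROBLEM FORMULATION

We define the loss and the model, explain why the metric matters, and state the gluing theorem. The algorithm is in Section 4 and its statistical properties are in Section 5.

### 3.1 Data and Relative Loss

We observe independent copies $x_1,\dots,x_n$ of a centered vector in $\mathbb R^p$, $p\ge2$. Its covariance $\Sigma^\star\succ0$ has condition number $\kappa$. Put $S=n^{-1}\sum_i x_ix_i^\top$. The coordinates sit on a grid $m_1<\dots<m_p$. For $B\succ0$ and symmetric $G,H$, define

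$$\langle G,H\rangle_B=\operatorname{tr}(B^{-1}GB^{-1}H),\qquad \|H\|_B=\|B^{-1/2}HB^{-1/2}\|_F .$$

Let $P^B_{\mathcal U}$ be the orthogonal projection onto a subspace $\mathcal U$ in this inner product.

Our loss is $\|\widehat\Sigma-\Sigma^\star\|_{\Sigma^\star}$. When it is at most $1/2$, its square is within absolute constants of the Kullback–Leibler divergence between the two centered Gaussian laws. It therefore also controls excess predictive log-loss and total variation. We repeatedly use the following facts, for $A,B\succ0$ and symmetric $A'$:

$$A\preceq cB\ \Rightarrow\ \|H\|_B\le c\|H\|_A,\qquad \|A'-B\|_B\le t\ \Rightarrow\ (1-t)B\preceq A'\preceq(1+t)B. \tag{1}$$

### 3.2 Regime Models

Fix a space $\mathcal F\subseteq\mathbb R^p$ of profiles, with basis $f_1,\dots,f_r$, $r\ge1$. Fix a space $\mathcal V\subseteq\mathbb R^p$ of dimension $v$ that contains the constants and all entrywise products $f_af_b$. Let $\mathcal H$ be the space of symmetric matrices with

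$$H_{ij}=\sum_{a,b}c_{ab}f_a(i)f_b(j)\quad(i<j),\qquad \operatorname{diag}(H)\in\mathcal V .$$

The array $c$ need not be symmetric, which allows a diagonal kink. The identity $I$ belongs to $\mathcal H$, which allows a nugget.

In the **polynomial model of order $r$**, $\mathcal F$ and $\mathcal V$ consist of the polynomials of degree at most $r-1$ and $2r-2$, evaluated on the grid. The piecewise-linear case is $r=2$. Taking $\mathcal V=\mathbb R^p$ instead leaves all variances free.

For an interval $J\subseteq[p]$, let $\mathbb R^J$ be the vectors supported on $J$. Obtain $\mathcal F_J$ and $\mathcal H_J$ from $\mathcal F$ and $\mathcal H$ by setting entries outside $J$, respectively $J\times J$, to zero. Write $U\odot V=\operatorname{span}\{uw^\top+wu^\top:u\in U,w\in V\}$. The matrices for which $J$ is homogeneous form the subspace

$$\mathcal L_J=\{\Theta=\Theta^\top:\ \Theta_{JJ}\in\mathcal H_J,\ \text{and every column of }\Theta_{J,J^c}\text{ lies in }\mathcal F_J\}.$$

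Let $\Pi_k$ be the set of partitions of $[p]$ into at most $k\le p$ intervals. With $\mathcal F_\pi=\sum_{J\in\pi}\mathcal F_J$, define

$$\mathcal M_\pi=\bigcap_{J\in\pi}\mathcal L_J=\mathcal F_\pi\odot\mathcal F_\pi+\sum_{J\in\pi}\mathcal H_J,\qquad \mathcal M_k=\bigcup_{\pi\in\Pi_k}\mathcal M_\pi .$$

The two descriptions of $\mathcal M_\pi$ agree block by block, because $\mathcal F_J\odot\mathcal F_J\subseteq\mathcal H_J$.

If $J'\subseteq J$ are intervals, then $\mathcal L_J\subseteq\mathcal L_{J'}$, since $J'$ lies on one side of each index outside it. Refining a partition therefore enlarges its model. We measure complexity and approximation error by

$$D_k=k^2r^2+\min(kv,p),\qquad \alpha_k=\min_{\Theta\in\mathcal M_k}\|\Theta-\Sigma^\star\|_{\Sigma^\star}.$$

For $\pi\in\Pi_k$ we have $\dim\mathcal M_\pi\le2D_k$. In the polynomial model, $D_k\le3k^2r^2$.

### 3.3 Why a Frobenius Fit Is Not Enough

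Take Gaussian data, $m_i=i$, $p\ge3$, $r=2$ and $K_{ij}=|i-j|$. The masked second differences vanish on the four-dimensional space $\mathcal U=\mathcal F\odot\mathcal F+\mathbb RK$. This space contains $\Sigma^\star=\Sigma_0+t\mathbf1\mathbf1^\top$, where $(\Sigma_0)_{ij}=\min(i,j)$ and $t\ge0$.

Let $P$ be the Euclidean projection onto $\mathcal F$, and let $H=K-PKP$. In the Frobenius projection $\widetilde\Sigma$ of $S$ onto $\mathcal U$, the coefficient of $K$ is $\hat\theta=\operatorname{tr}(HS)/\|H\|_F^2$. The vector $K\mathbf1$ is not affine, so $H\mathbf1\ne0$. For nonzero $u\perp\mathcal F$ we have $u^\top\widetilde\Sigma u/u^\top\Sigma^\star u=-2\hat\theta$. Hence

$$\mathbb E\|\widetilde\Sigma-\Sigma^\star\|_{\Sigma^\star}^2\ge4\operatorname{Var}\hat\theta\ge\frac{16\,t\,\mathbf1^\top H\Sigma_0H\mathbf1}{n\|H\|_F^4}.$$

For fixed $n$ and $p$, this tends to infinity with $t$.

### 3.4 Gluing Local Fits

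For $B\succ0$, define

$$d_J(B)=\min_{\Theta\in\mathcal L_J}\|B-\Theta\|_B,\qquad d_\pi(B)=\min_{\Theta\in\mathcal M_\pi}\|B-\Theta\|_B,\qquad s_\pi(B)^2=\sum_{J\in\pi}d_J(B)^2 .$$

The cost $d_J(B)$ uses all of $B$, but it does not depend on the other boundaries.

**Theorem 3.1 (Gluing).** *For every $B\succ0$ and every interval partition $\pi$ with $\min\{d_\pi(B),s_\pi(B)\}\le1/20$,*

$$\tfrac13\,d_\pi(B)\le s_\pi(B)\le3\,d_\pi(B).$$

The constants do not depend on the number of regimes or on the strength of their dependence. The proof is in Appendix A.

## 4 SEARCH-AND-SEGMENT ALGORITHM

The algorithm tracks $\Sigma^\star+\lambda I$ while halving $\lambda$. Each round searches for a correction of low dimension and then reduces the result to $k$ regimes.

**Dictionary.** For $\pi\in\Pi_k$, let $\mathfrak E(\pi)$ consist of $\mathcal F_\pi$ and all spaces $\mathcal F_J+\mathcal F_{J'}$ with $J,J'$ adjacent intervals. The dictionary $\mathfrak D(\pi)$ consists of the nonzero spaces among

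$$U\odot V\quad(U,V\in\mathfrak E(\pi)),\qquad \mathcal H_J\quad(J\text{ an interval}).$$

It has at most $2p^6$ members, each of dimension at most $4D_k$. Set $M=2\cdot10^5D_k$.

**Search$(R,B,\pi)$.** Start from $G_0=0$ and repeat

$$\mathcal G_{i+1}\in\arg\max_{\mathcal G\in\mathfrak D(\pi)}\frac{\|P^B_{\mathcal G}(R-G_i)\|_B^2}{\dim\mathcal G},\qquad G_{i+1}=P^B_{\mathcal G_1+\dots+\mathcal G_{i+1}}R .$$

Return the current $G_i$ as soon as the dimensions of the selected spaces sum to at least $M$.

**Segment$(B)$.** Compute $d_J(B)^2$ for every interval by least squares. Minimize $s_\pi(B)^2$ over $\Pi_k$ by dynamic programming. Return the minimizer $\pi$ and the matrix $P^B_{\mathcal M_\pi}B$.

**Main loop.** Start from $\Theta_0=0$, $\pi_0=\{[p]\}$ and $\lambda_0=n\operatorname{tr}S$. In round $t+1$, compute

$$\begin{aligned}
\lambda_{t+1}&=\lambda_t/2, & B&=\Theta_t+\lambda_{t+1}I,\\
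G&=\mathrm{Search}(S-\Theta_t,B,\pi_t), & (\pi_{t+1},B^+)&=\mathrm{Segment}(B+G),
\end{aligned}$$

and set $\Theta_{t+1}=B^+-\lambda_{t+1}I$. Return $\widehat\Sigma_k=\Theta_t$ at the first $t\ge1$ with $\Theta_t\succeq\lambda_tI$. If a required metric is not positive definite, or the loop never stops, define the output to be $0$.

A round takes a number of exact arithmetic operations bounded by a fixed polynomial in $p$. We have not optimized this polynomial or the constants.

Convergence needs one deterministic condition. Call a subspace *$k$-admissible* if it has the form

$$\mathcal M_\pi+\mathcal M_{\pi'}+\mathcal G_1+\dots+\mathcal G_j,$$

where $\pi,\pi'\in\Pi_k$, $j\ge0$, $\mathcal G_i\in\mathfrak D(\pi)$ and $\sum_i\dim\mathcal G_i\le M+4D_k$. We say that $S$ is *$(k,\epsilon)$-accurate* if

$$|\langle S-\Sigma^\star,H\rangle_B|\le\epsilon\,\|\Sigma^{\star1/2}B^{-1}HB^{-1}\Sigma^{\star1/2}\|_F \tag{2}$$

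whenever $B\succ0$ and $H$ belong to a common $k$-admissible space.

**Theorem 4.1 (Convergence).** *Suppose that $S$ is $(k,\epsilon)$-accurate, with $\epsilon\ge1/n$ and $\alpha_k+\epsilon\le1/1500$. Then the algorithm stops within $\lceil\log_2(4np\kappa)\rceil$ rounds. Its output is positive definite, belongs to $\mathcal M_k$, and satisfies*

$$\|\widehat\Sigma_k-\Sigma^\star\|_{\Sigma^\star}\le220(\alpha_k+\epsilon).$$

## 5 STATISTICAL PROPERTIES

### 5.1 Sampling and the Noise Level

**Assumption 5.1.** The observations are distributed as $Qz$, where $QQ^\top=\Sigma^\star$. The coordinates of $z$ are independent and centered, with variance one and sub-Gaussian norm at most $\varsigma$, where $\varsigma\ge1$.

Every centered Gaussian law satisfies this with an absolute $\varsigma$. The independence requirement is additional to the tail condition in Anonymous (2027). We need it for the Hanson–Wright inequality. For $\tau>0$ and a sufficiently large absolute constant $C_0$, put

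$$\epsilon_k=C_0\varsigma^2\sqrt{\frac{D_k\log p+\tau}{n}}.$$

**Proposition 5.2.** *Under Assumption 5.1, with probability at least $1-e^{-\tau}$, the matrix $S$ is $(k,\epsilon_k)$-accurate for every $k$ with $\epsilon_k\le1$.*

This event covers every metric the algorithm can visit. All rounds can thus use the same sample, and their number does not enter the error.

### 5.2 Oracle Inequality

**Theorem 5.3 (Oracle inequality).** *There are absolute constants $c,C>0$ such that, under Assumption 5.1, the following hold with probability at least $1-e^{-\tau}$.*

*(a) For every $k$ with $\alpha_k+\epsilon_k\le c$, the estimator $\widehat\Sigma_k\in\mathcal M_k$ is positive definite and has loss at most $C(\alpha_k+\epsilon_k)$.*

*(b) If $\min_k(\alpha_k+\epsilon_k)\le c$, a rule that uses only $S,n,\varsigma,\tau$ selects a positive definite $\widehat\Sigma$ with*

$$\|\widehat\Sigma-\Sigma^\star\|_{\Sigma^\star}^2\le C\min_k\left\{\min_{\Theta\in\mathcal M_k}\|\Theta-\Sigma^\star\|_{\Sigma^\star}^2+\varsigma^4\,\frac{D_k\log p+\tau}{n}\right\}.$$

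*In both cases the number of arithmetic operations is polynomial in $n$, $p$ and $\log\kappa$.*

Let $L$ be the masked operator of Anonymous (2027). Its coordinate $(L\Gamma)_{(c,j)}$, for $j\ne c$, is the second divided difference of column $j$ of $\Gamma$ centered at row $c$.

**Corollary 5.4 (Piecewise-linear surfaces).** *Let the data be Gaussian with $\Sigma^\star=\Gamma+\sigma^2I\succ0$, $\sigma\ge0$. Suppose that the nonzero coordinates of $L\Gamma$ involve at most $k-1$ distinct centers. If $n\ge C(k^2\log p+\tau)$, then in the polynomial model of order two,*

$$\|\widehat\Sigma_k-\Sigma^\star\|_{\Sigma^\star}^2\le C\,\frac{k^2\log p+\tau}{n}$$

*with probability at least $1-e^{-\tau}$.*

In particular, the corollary applies when $\|L\Sigma^\star\|_0\le k-1$. A boundary that runs through all $p$ columns is counted only once.

### 5.3 Optimality

**Theorem 5.5 (Minimax rate).** *Consider Gaussian data and the polynomial model of fixed order $r$. Let $3\le k\le p$ and $n\ge C_rk^2\log p$, and put $\psi=(k^2+k\log(ep/k))/n$. Every estimator has squared loss at least $c\psi$, with probability at least $1/2$, at some positive definite $\Sigma^\star\in\mathcal M_k$. An estimator using exhaustive search has squared loss at most $C_r\psi$, with probability at least $0.9$, at every such $\Sigma^\star$.*

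The remaining gap is that of sparse principal component detection (Berthet & Rigollet, 2013; Ding et al., 2024). The next proposition is the standard low-degree calculation, with the logarithm tracked.

Under $\mathbb P_0$, let the sample be Gaussian with covariance $I$. Under $\mathbb P_1$, draw a uniform $q$-element set $T\subseteq[p]$ and use the covariance $I+\theta\mathbf1_T\mathbf1_T^\top$, where $\theta=\sqrt{\delta\log p/n}$.

**Proposition 5.6.** *Let $0<\gamma<1/2$, $\delta>0$ and $q\le p^{1/2-\gamma}$. Every polynomial $f$ of the sample with degree at most $\min\{n,\gamma^2\log p/(2\delta)\}$ satisfies*

$$|\mathbb E_1f-\mathbb E_0f|^2\le\big(e^{p^{-\gamma}}-1\big)\operatorname{Var}_0f .$$

For $q=\lfloor(k-1)/2\rfloor$, all these covariances lie in the polynomial model $\mathcal M_k$. The alternatives are at squared distance $\delta q^2\log p/n$ from $I$.

Now let $k\to\infty$ with $k\le p^{1/2-\gamma}$ and $n\gtrsim k^2\log p$. An estimator with squared loss $o(k^2\log p/n)$ would separate $\mathbb P_0$ from $\mathbb P_1$ for some $\delta\to0$. In that regime all polynomials of degree $O(\log p)$ fail. This is evidence, not a proof, that our rate is optimal in polynomial time.

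## 6 EXAMPLES

The examples below assume Gaussian data.

**Piecewise-linear loadings.** The low-rank family simulated by Anonymous (2027) is a multiple of $FF^\top+0.18I$, where the loadings have two interior knots. Its number of nonzero masked differences, which drives the bound in that paper, is of order $p$. Corollary 5.4 applies with $k=3$ and gives squared relative error $O(\log p/n)$ once $n\gtrsim\log p$.

**Free variances.** With $\mathcal V=\mathbb R^p$ and fixed $r$, the squared error is $O((p+k^2)\log p/n)$ once $n\gtrsim(p+k^2)\log p$.

**Piecewise-analytic surfaces.** Suppose that there are regimes $J_1,\dots,J_k$ such that

$$\Sigma^\star_{ij}=C_{ab}(m_i,m_j)+\sigma_a^2\mathbf1\{i=j\}\qquad(i\le j,\ i\in J_a,\ j\in J_b).$$

Assume that, for every $r$, each $C_{ab}$ is uniformly within $A_0e^{-b_0r}$ of a polynomial of degree below $r$ in each variable. Such constants exist for functions analytic near their closed rectangles.

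If $\Sigma^\star\succeq\mu I$, then $\alpha_k\le pA_0e^{-b_0r}/\mu$. The choice $r=\lceil b_0^{-1}\log(e+A_0p\sqrt n/\mu)\rceil$ makes $\alpha_k\le n^{-1/2}$. Suppose that $A_0,b_0$ are fixed and that $n,1/\mu\le p^{O(1)}$. Theorem 5.3 then gives squared error $O(k^2\log^3p/n)$ once $n\gtrsim k^2\log^3p$. This covers, for example, an Ornstein–Uhlenbeck process on a uniform grid in $[0,1]$ plus independent factors with piecewise-analytic loadings.

## 7 CONCLUSION

A Gaussian law with $k$ unknown polynomial regimes of fixed degree can be learned efficiently from order $k^2\log p$ observations, however ill conditioned it is. Contrasts inside a regime are uncorrelated with everything outside it, and this permits both a local search and a dynamic program.

Two questions remain. Oblique creases, such as those of a piecewise-linear lag profile, can require order $p$ regimes, and our bound then gives no gain. The algorithm is also meant to establish tractability, and a practical version would need a smaller dictionary and an analysis of rounding error.

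## A PROOF OF THEOREM 3.1

Define the contrasts in $J$ by

$$W_J=\{u\in\mathbb R^J:u^\top f=0\text{ for all }f\in\mathcal F_J\}.$$

They have two properties:

$$\Theta\in\mathcal L_J\ \Rightarrow\ \Theta W_J\subseteq\mathbb R^J;\qquad E=E^\top,\ EW_J=0\ \Rightarrow\ E\in\mathcal L_J. \tag{3}$$

The first is the condition on the columns of $\Theta_{J,J^c}$. For the second, every column of $E$ restricts to an element of $\mathcal F_J$. By symmetry, $E_{JJ}\in\mathcal F_J\odot\mathcal F_J\subseteq\mathcal H_J$.

For a positive definite $\Theta\in\mathcal M_\pi$, let $P_J$ be the Euclidean projection onto $\Theta^{1/2}W_J$. By (3), these ranges are mutually orthogonal for $J\in\pi$. Put

$$E=\Theta^{-1/2}(B-\Theta)\Theta^{-1/2},\qquad b=\|E\|_F=\|B-\Theta\|_\Theta .$$

We use this notation for two choices of $\Theta$, and omit the argument $B$ from the distances.

**Step 1: if $d_\pi\le1/5$, then $s_\pi\le\frac52d_\pi$.** Take $\Theta=P^B_{\mathcal M_\pi}B$. By (1), $\Theta\succ0$ and $b\le\frac54d_\pi\le\frac14$. The matrix

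$$\Theta+\Theta^{1/2}(I-P_J)E(I-P_J)\Theta^{1/2}$$

belongs to $\mathcal L_J$, because its second term annihilates $W_J$. Its squared $\Theta$-distance from $B$ is

$$\|E-(I-P_J)E(I-P_J)\|_F^2\le2\|EP_J\|_F^2 .$$

Summing over $J$ and changing the metric by (1) gives $s_\pi\le\sqrt2\,b/(1-b)\le2b\le\frac52d_\pi$.

**Step 2: if $s_\pi\le1/8$, then $d_\pi\le3s_\pi$.** Let $\Theta^J=P^B_{\mathcal L_J}B$, so that $\Theta^J\succeq\frac78B$. Define

$$Z_J=\{z\in\mathbb R^J:z^\top\Theta^JW_J=0\},\qquad Z=\sum_{J\in\pi}Z_J .$$

Then $\mathbb R^J=W_J\oplus Z_J$ and $\mathbb R^p=Z\oplus\bigoplus_JW_J$. Let $\Theta$ be the bilinear form that makes the latter sum orthogonal, equals $B$ on $Z$, and equals $\Theta^J$ on each $W_J$. It is positive definite.

For $u\in W_J$ we have $\Theta u=\Theta^Ju$. Indeed, both vectors are orthogonal to $Z_J$ and to $\mathbb R^{J^c}$, and they have the same inner products with $W_J$. By (3), $\Theta-\Theta^J\in\mathcal L_J$ for every $J\in\pi$. Thus $\Theta\in\mathcal M_\pi$.

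The forms $B$ and $\Theta$ agree on $Z$. With $P=\sum_JP_J$, this says that $(I-P)E(I-P)=0$. Consequently

$$b^2\le2\sum_J\|EP_J\|_F^2 .$$

Let the columns of $U_J$ be a basis of $W_J$ with $U_J^\top\Theta U_J=U_J^\top\Theta^JU_J=I$. Then

$$\|EP_J\|_F^2=\|\Theta^{-1/2}(B-\Theta^J)U_J\|_F^2\le\|\Theta^{-1/2}B^{1/2}\|_{\rm op}^2\;d_J^2\;\|B^{1/2}U_J\|_{\rm op}^2\le\tfrac87(1+b)\,d_J^2 .$$

Therefore $b^2\le\frac{16}7(1+b)s_\pi^2\le(1+b)/28$, which forces $b<1/4$. Substituting this back gives $b\le2s_\pi$. Finally, $d_\pi\le b/(1-b)\le3s_\pi$.

If $d_\pi\le1/20$, Step 1 supplies the hypothesis of Step 2. If $s_\pi\le1/20$, Step 2 supplies the hypothesis of Step 1. ∎

## B PROOF OF THEOREM 4.1

We first show that a dictionary of polynomial size decomposes every possible error orthogonally. We then analyze the two subroutines and the main loop.

**Lemma B.1 (Orthogonal decomposition).** *Let $\pi,\pi^\star\in\Pi_k$, and let $B\in\mathcal M_\pi$ be positive definite. Every $\Delta\in\mathcal M_\pi+\mathcal M_{\pi^\star}$ is a sum of $\langle\cdot,\cdot\rangle_B$-orthogonal terms $\Delta_a\in\mathcal G_a$, where $\mathcal G_a\in\mathfrak D(\pi)$ and $\sum_a\dim\mathcal G_a\le11D_k$.*

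*Proof.* Give $\mathbb R^p$ the inner product $x^\top B^{-1}y$. If subspaces $U_a$ are mutually orthogonal in it, then the spaces $U_a\odot U_b$, $a\le b$, are mutually orthogonal in $\langle\cdot,\cdot\rangle_B$.

Let $J$ be any subinterval of a regime of $\pi$, so that $B\in\mathcal L_J$. By (3), $N_J=BW_J$ is contained in $\mathbb R^J$. Since $(Bu)^\top B^{-1}y=u^\top y$, a dimension count gives

$$N_J\perp\mathcal F_J+\mathbb R^{J^c},\qquad \mathbb R^J=\mathcal F_J\oplus N_J. \tag{4}$$

Insert the cuts of $\pi^\star$ into $\pi$ one at a time. After fewer than $k$ splits we reach the common refinement $\pi'$, and $\Delta\in\mathcal M_{\pi'}$. If the $a$th split divides $J$ into $J_1,J_2$, put

$$U_a=(\mathcal F_{J_1}+\mathcal F_{J_2})\cap N_J .$$

By (4), $\mathcal F_{J_1}+\mathcal F_{J_2}=\mathcal F_J\oplus U_a$. Moreover, $U_a$ is orthogonal to the whole profile space of the partition before that split. With $U_0=\mathcal F_\pi$, we obtain orthogonal decompositions

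$$\mathcal F_{\pi'}=\bigoplus_aU_a,\qquad \mathbb R^p=\mathcal F_{\pi'}\oplus\bigoplus_{J\in\pi'}N_J .$$

Write $\Delta=\Delta'+\sum_{J\in\pi'}H_J$, with $\Delta'\in\mathcal F_{\pi'}\odot\mathcal F_{\pi'}$ and $H_J\in\mathcal H_J$. Move the $\mathcal F_J\odot\mathcal F_J$ component of each $H_J$ into $\Delta'$. The remainder still belongs to $\mathcal H_J$, and it lies in $N_J\odot N_J+N_J\odot\mathcal F_{\pi'}$. The remainders are thus orthogonal to each other and to $\mathcal F_{\pi'}\odot\mathcal F_{\pi'}$. Now decompose $\Delta'$ along the spaces $U_a\odot U_b$.

Each $U_a$ is contained in a member of $\mathfrak E(\pi)$, and the dimensions of these members sum to at most $3kr$. The dictionary spaces used therefore have total dimension at most

$$9k^2r^2+2kr^2+\min(2kv,p)\le11D_k.\qquad∎$$

**Lemma B.2 (Search).** *Take $B,\pi,\Delta$ as in Lemma B.1, and let $G=\mathrm{Search}(R,B,\pi)$. If $|\langle R-\Delta,\Delta-G\rangle_B|\le\eta\|\Delta-G\|_B$ with $\eta\ge0$, then*

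$$\|\Delta-G\|_B\le2\eta+\|\Delta\|_B/60 .$$

*Proof.* All norms and inner products in this proof are those of $B$. The sequence $\phi_i=\|R-G_i\|^2-\|R-\Delta\|^2$ is nonincreasing. Put $A=44D_k\|\Delta\|^2$. We claim that its final value $\phi$ is at most $A/M$. For this we may assume that every $\phi_i$ is positive.

Let $g_i$ be the maximal ratio when $\mathcal G_{i+1}$ is chosen. Since $R-G_i\perp G_i$, Lemma B.1 and Cauchy–Schwarz give

$$\phi_i\le2\langle R-G_i,\Delta-G_i\rangle=2\sum_a\langle R-G_i,\Delta_a\rangle\le2\sqrt{11D_kg_i}\,\|\Delta\|=\sqrt{Ag_i}.$$

With $w_i=\dim\mathcal G_{i+1}$, refitting gives $\phi_i-\phi_{i+1}\ge w_ig_i\ge w_i\phi_i^2/A$. Hence $1/\phi_{i+1}-1/\phi_i\ge w_i/A$. Summing proves the claim, because $\sum_iw_i\ge M$.

For $e=\|\Delta-G\|$ we have $\phi=e^2+2\langle R-\Delta,\Delta-G\rangle\ge e^2-2\eta e$. Thus $e\le2\eta+\sqrt{A/M}$, and $\sqrt{44D_k/M}<1/60$. ∎

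**Lemma B.3 (Segmentation).** *Let $\Omega\in\mathcal M_k$ be positive definite, and let $b=\|B'-\Omega\|_\Omega\le1/100$. The matrix $B^+$ returned by $\mathrm{Segment}(B')$ satisfies $\|B^+-\Omega\|_\Omega\le12b$.*

*Proof.* Choose $\pi^\star\in\Pi_k$ with $\Omega\in\mathcal M_{\pi^\star}$. By (1), $B'\succ0$ and $d_{\pi^\star}(B')\le b/(1-b)$. By Theorem 3.1, the selected partition $\pi$ satisfies

$$s_\pi(B')\le s_{\pi^\star}(B')\le3b/(1-b)\le1/20 .$$

A second application gives $\|B^+-B'\|_{B'}\le9b/(1-b)$. Therefore $\|B^+-\Omega\|_\Omega\le b+9b(1+b)/(1-b)\le12b$. ∎

**Proof of Theorem 4.1.** Let $\Theta^\star\in\mathcal M_{\pi^\star}$, $\pi^\star\in\Pi_k$, attain $\alpha=\alpha_k$. It is positive definite by (1). Put

$$\rho=72(\alpha+\epsilon)\le1/20,\qquad \Omega_t=\Theta^\star+\lambda_tI\in\mathcal M_{\pi^\star}.$$

We prove by induction that $\Theta_t\in\mathcal M_{\pi_t}$ and

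$$\|\Theta_t-\Theta^\star\|_{\Omega_t}\le\rho. \tag{5}$$

*Initialization.* Taking $B=H=I$ in (2) gives $|\operatorname{tr}S-\operatorname{tr}\Sigma^\star|\le\epsilon\operatorname{tr}\Sigma^\star$. Hence $\|\Theta^\star\|_{\Omega_0}\le\operatorname{tr}\Theta^\star/\lambda_0\le2/n\le\rho$.

*Induction step.* Let $\Delta=\Theta^\star-\Theta_t$. Since $\Omega_t\preceq2\Omega_{t+1}$, we have $\|\Delta\|_{\Omega_{t+1}}\le2\rho\le0.1$. The matrix $B=\Omega_{t+1}-\Delta\in\mathcal M_{\pi_t}$ therefore satisfies

$$0.8\,\Sigma^\star\preceq0.9\,\Omega_{t+1}\preceq B\preceq1.1\,\Omega_{t+1}.$$

For $R=S-\Theta_t$ we have $R-\Delta=(S-\Sigma^\star)+(\Sigma^\star-\Theta^\star)$. The matrices $B$ and $\Delta-G$ belong to a common $k$-admissible space. By (1), (2) and $\Sigma^\star\preceq\frac54B$, Lemma B.2 applies with $\eta=\frac54(\alpha+\epsilon)$. Thus

$$\|B+G-\Omega_{t+1}\|_{\Omega_{t+1}}=\|G-\Delta\|_{\Omega_{t+1}}\le1.1\left(\frac52(\alpha+\epsilon)+\frac{2\rho}{0.9\cdot60}\right)\le\frac\rho{12}.$$

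Lemma B.3 now gives (5) at $t+1$. Also $\Theta_{t+1}\in\mathcal M_{\pi_{t+1}}$, because every model contains $I$.

*Stopping.* If $\lambda_t\le\lambda_{\min}(\Sigma^\star)/2$, then (5) gives $\Theta_t+\lambda_tI\succeq0.95\,\Omega_t\succeq2\lambda_tI$, so the loop stops. As $\lambda_0\le2np\lambda_{\max}(\Sigma^\star)$, this proves the bound on the number of rounds.

When the loop stops, $\Omega_t\succeq(\Theta_t+\lambda_tI)/1.05\succeq1.9\lambda_tI$. Hence $\Theta^\star\succeq0.9\lambda_tI$ and $\Omega_t\preceq3\Sigma^\star$. By (1) and (5), the loss is at most $3\rho+\alpha\le220(\alpha+\epsilon)$. The stopping rule ensures positive definiteness. ∎

## C PROOFS OF THE STATISTICAL PROPERTIES

Put $\Xi=\Sigma^{\star-1/2}S\Sigma^{\star-1/2}-I$. The matrix $\Sigma^{\star-1/2}Q$ has orthonormal rows. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) therefore gives, for fixed $H$ with $\|H\|_F\le1$,

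$$\mathbb P\big(|\operatorname{tr}(\Xi H)|>u\big)\le2\exp(-cnu^2/\varsigma^4),\qquad0<u\le1. \tag{6}$$

We also use the sign-pattern bound (Matoušek, 2002, Theorem 6.2.1). For $N\ge m\ge2$, a family of $N$ real polynomials of degree at most $\ell$ in $m$ variables realizes at most $(50\ell N/m)^m$ vectors of signs in $\{-,0,+\}^N$.

**Proof of Proposition 5.2.** Fix a $k$-admissible space $\mathcal U$, of dimension $q\le M+8D_k$. For $B,H\in\mathcal U$, put

$$\Psi(B,H)=\Sigma^{\star1/2}\operatorname{adj}(B)\,H\operatorname{adj}(B)\,\Sigma^{\star1/2}.$$

After multiplication by $\det(B)^2$, inequality (2) reads $|\operatorname{tr}(\Xi\Psi)|\le\epsilon\|\Psi\|_F$. Consider the polynomials

$$\Psi_{ij},\qquad \Psi_{ij}^2-(l/p^2)^2\|\Psi\|_F^2\qquad(i,j\le p,\ 1\le l\le p^2).$$

There are $p^2+p^4$ of them. They have degree at most $4p$ in the $2q\le2p^2$ coordinates of $(B,H)$. They therefore realize at most $(400p^5)^{2q}$ sign vectors.

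If two nonzero values of $\Psi$ share a sign vector, their normalizations $\Psi/\|\Psi\|_F$ differ by at most $p^{-2}$ in each entry. Choose one normalized representative $H_a$ for each such sign vector. This choice does not depend on the sample. For every nonzero $\Psi$,

$$\frac{|\operatorname{tr}(\Xi\Psi)|}{\|\Psi\|_F}\le\max_a|\operatorname{tr}(\Xi H_a)|+\max_{i,j}|\Xi_{ij}|.$$

The number of $k$-admissible spaces is at most $p^{2k}(2p^6+1)^{M+4D_k}$. In total, at most $p^{C_1D_k}$ fixed linear forms in $\Xi$ must be bounded, with $C_1$ absolute. Apply (6) to each with $u=\epsilon_k/2$. A union bound over these forms and over $k\le p$ gives failure probability at most $e^{-\tau}$ when $C_0$ is large enough. ∎

**Proof of Theorem 5.3.** Take $c=1/3000$ and work on the event of Proposition 5.2. Part (a) follows from Theorem 4.1.

For (b), let $\bar k\le p$ be the largest index with $\epsilon_{\bar k}\le c$. The minimum of $\alpha_k+\epsilon_k$ is attained at some $k\le\bar k$. Since $\alpha_k$ is nonincreasing, $\alpha_{\bar k}+\epsilon_{\bar k}\le1/1500$. The pilot estimate $A=\widehat\Sigma_{\bar k}$ thus has loss at most $1/6$.

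Run the algorithm for each $k<\bar k$, and abandon a run with output $0$ if $A\succ8\lambda_tI$. Every run then takes $O(\log(np\kappa))$ rounds. A run covered by Theorem 4.1 stops while $\lambda_t>\lambda_{\min}(\Sigma^\star)/4$, so it is not abandoned. Return $\widehat\Sigma=\widehat\Sigma_{\hat k}$, where

$$\hat k=\min\{k\le\bar k:\ \|\widehat\Sigma_k-\widehat\Sigma_l\|_A\le1100\,\epsilon_l\text{ for all }k\le l\le\bar k\}.$$

Let $k_0$ be the least $k\le\bar k$ with $\alpha_k\le\epsilon_k$, or $\bar k$ if there is none. In the first case, $\widehat\Sigma_l$ has loss at most $440\epsilon_l$ for every $l\in[k_0,\bar k]$. Then (1) gives $\|\widehat\Sigma_{k_0}-\widehat\Sigma_l\|_A\le\frac65\cdot880\epsilon_l\le1100\epsilon_l$. So $\hat k\le k_0$ in both cases, and

$$\|\widehat\Sigma-\Sigma^\star\|_{\Sigma^\star}\le\tfrac76\cdot1100\,\epsilon_{k_0}+220(\alpha_{k_0}+\epsilon_{k_0})<1 .$$

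In particular, $\widehat\Sigma\succ0$. It remains to show that $\alpha_{k_0}+\epsilon_{k_0}\le4(\alpha_k+\epsilon_k)$ for all $k\le\bar k$.

In the first case the left side is at most $2\epsilon_{k_0}$, which settles $k\ge k_0$. For $k<k_0$, use $\alpha_k\ge\alpha_{k_0-1}>\epsilon_{k_0-1}\ge\epsilon_{k_0}/2$. In the second case the left side is at most $2\alpha_{\bar k}\le2\alpha_k$. ∎

**Proof of Corollary 5.4.** Cut between $c$ and $c+1$ for every active center $c$. This gives at most $k$ intervals, and no stencil contained in one of them has an active center.

Fix such an interval $J$. Columns of $\Gamma$ indexed outside $J$ are affine on $J$. On the triangle $\{(i,j)\in J^2:i\le j\}$, every column is affine, and so is every row by symmetry. If $|J|\ge2$, the columns of the triangle are obtained by affine extrapolation from its first two rows. Hence $\Gamma$ agrees on the closed triangle with one polynomial that is affine in each variable. Its diagonal is quadratic, so $\Gamma\in\mathcal L_J$. The case $|J|=1$ is immediate.

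Adding $\sigma^2I$ preserves membership. Thus $\alpha_k=0$, and Theorem 5.3(a) applies. ∎

**Proof of Theorem 5.5.** *Lower bound.* If the elements of $T$ are singleton regimes, then $I+H$ belongs to the model for every symmetric $H$ supported on $T\times T$. We use two $1/2$-separated subsets of the Frobenius unit ball.

1. Matrices supported on the first $k-1$ coordinates. A volume argument gives at least $2^{k(k-1)/2}\ge8$ points.
2. Diagonal matrices with $q=\lfloor(k-1)/2\rfloor$ nonzero entries. The sparse Varshamov–Gilbert bound gives log-cardinality of order $q\log(ep/q)$. We need this family only when $\log(ep/k)$ exceeds a large multiple of $k$, and it then has at least $8$ points.

One of these families contains a subset of size $N\ge8$ with $\log N\asymp n\psi$. Use the covariances $I+\zeta H\in\mathcal M_k$, with $H$ in this subset and $\zeta^2=\log N/(6n)$.

The sample-size condition ensures $\zeta\le1/4$. Each sample law then has divergence at most $n\zeta^2$ from $N(0,I)^{\otimes n}$. By Fano's inequality, every test among these laws errs with probability at least $1-(n\zeta^2+\log2)/\log N\ge1/2$. So for every estimator there is a member at which the Frobenius error is at least $\zeta/4$ with probability at least $1/2$. By (1), the relative loss is then at least $\zeta/5$.

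*Upper bound.* Split the sample in two. By Theorem 5.3(a), the first half gives $A$ with loss at most $1/6$, with probability at least $0.95$. Let $S'$ be the sample covariance of the second half, and let $\widetilde\Sigma$ minimize $\|S'-\Theta\|_A$ over $\Theta\in\mathcal M_k$. Comparing with $\Theta=\Sigma^\star$ gives

$$\|\widetilde\Sigma-\Sigma^\star\|_A\le2\max_{\pi\in\Pi_k}\big\|P^A_{\mathcal M_\pi+\mathbb R\Sigma^\star}(S'-\Sigma^\star)\big\|_A .$$

There are at most $(ep/k)^k$ such spaces, and the unit sphere of each has a $1/2$-net of size at most $5^{2D_k+1}$. Condition on $A$ and apply (6) on these nets. The right side is at most $C_r\sqrt\psi$ with probability at least $0.95$. Inequality (1) converts this to the stated loss. ∎

**Proof of Proposition 5.6.** We use the following formula (Kunisky et al., 2022). Suppose that $\mathbb P_0$ is standard Gaussian and that $\mathbb P_1$ adds an independent signal $X$ with finite moments. With $X'$ an independent copy of $X$,

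$$1+\sup_{\deg f\le\ell}\frac{|\mathbb E_1f-\mathbb E_0f|^2}{\operatorname{Var}_0f}=\sum_{j\le\ell}\frac{\mathbb E\langle X,X'\rangle^j}{j!}.$$

Here $X=\sqrt\theta\,g\mathbf1_T^\top$ with $g\sim N(0,I_n)$. Put $h=|T\cap T'|$, so that $\langle X,X'\rangle=\theta h\langle g,g'\rangle$. Odd moments vanish, and for $2j\le\ell\le n$,

$$\frac{\mathbb E\langle g,g'\rangle^{2j}}{(2j)!}=\frac{n(n+2)\cdots(n+2j-2)}{2^jj!}\le\frac{n^j}{j!}.$$

Since $j!\le(\ell/2)^j$ for $j\le\ell/2$, we have

$$\sum_{j\le\ell/2}\frac{y^j}{j!}\le\sum_j\frac{(\ell y/2)^j}{(j!)^2}\le e^{\sqrt{2\ell y}}\qquad(y\ge0).$$

Take $y=n\theta^2h^2=\delta h^2\log p$. By the bound on $\ell$, the right side of the formula is at most $\mathbb E\,p^{\gamma h}$.

For convex functions, the hypergeometric variable $h$ is dominated by a binomial variable with parameters $q$ and $q/p$ (Hoeffding, 1963, Theorem 4). Therefore

$$\mathbb E\,p^{\gamma h}\le(1+p^\gamma q/p)^q\le\exp(p^{\gamma-1}q^2)\le\exp(p^{-\gamma}).\qquad∎$$
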